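# Which Spectra Can a Correlation Matrix Supported on a Random Graph Have?

Claude

*Autonomous unpublished manuscript*

## Acknowledgement of Sources

The question comes from the simulation in E. Nwobodo's report [1]. Earlier results and borrowed techniques are credited in Section 1.2. The standard inequalities used without proof are listed in Section 6.1.

## Contents

1. Introduction
2. Framing the Problem
3. Toy Model
4. Theory
5. Conclusion
6. Appendix

## 1. Introduction

This report is about data in which two covariates may be correlated only when they are joined in a random graph. E. Nwobodo [1] sets out to simulate such data in order to test unfolded adjacency spectral embedding (UASE) [2][3] as a detector of concept drift. The generator in [1] does not have the intended property. We ask how much of its signal can be kept by any generator that does.

We answer this, up to constant factors, for graphs on $n$ vertices whose edges are independent, with probabilities of order $\rho=n^{-a}$ and bounded away from 1. Here $0\le a<1$ is fixed. We describe all the spectra that the correlation matrix can have (Theorem 4). In particular, with high probability, the largest possible $k$th eigenvalue has order

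$$\min\left\{\frac nk,\ \ \omega+\sqrt{\frac{\log n}{\log\left(1+\frac{k\log n}{n\rho}\right)}}\right\},\tag{1}$$

where $\omega$ has order $\log n$ if $a=0$ and order 1 if $a>0$.

This has a consequence for drift detection. Suppose the data are Gaussian and there are $K\le n\rho/\log^2n$ communities of equal size. Then UASE needs order $\sqrt{nK/\rho}$ observations to see the communities under any such generator, and one generator attains this order (Theorem 6).

Section 2 sets up the question and Section 3 works through the simulation in [1]. Section 4 states the results, which are proved in the appendix.

### 1.1 Why do the eigenvalues matter?

A spectral method sees a pattern in the covariates when the corresponding eigenvalue stands out from the sampling noise. Tracking $K$ communities calls for $K$ such eigenvalues. The theory in [1] works with singular values of order $n\rho$ ([1], Proposition 15). Formula (1) gives what is available once unconnected covariates really are uncorrelated.

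#### 1.1.1 Difficulties

- The matrix is chosen after the graph has been seen. Concentration inequalities for a fixed weighting of the edges therefore do not apply.
- Maximising the top eigenvalue reduces to a semidefinite program, so one dual solution bounds it. We have no comparable certificate for the other eigenvalues.
- Correlations can occur at about $\log n$ different scales. Bounding each scale separately loses the factors that distinguish the regimes of (1).

### 1.2 Existing results

I. Córdoba et al. [4] and A. Fakhar et al. [5] give algorithms for generating correlation matrices with prescribed zeros. The latter also discuss when a prescribed mean correlation is feasible.

The closest theorems concern orthonormal representations of graphs, whose Gram matrices are the matrices studied here. They cover the two ends of the spectrum.

- The largest possible top eigenvalue is the Lovász number of the complementary graph [6]. F. Juhász [7] and A. Coja-Oghlan [8] showed that it has order $\sqrt{np}$ for $G(n,p)$ at our densities. Recent work on sharper estimates includes [9][10].
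- Building on A. Golovnev et al. [11], N. Alon et al. [12] showed that the smallest possible rank has order $n\log(1/p)/\log n$. Z. Chen and X.-D. Zhang [13] study the related inertia bound, which counts eigenvalues by sign.

Theorem 2 contains both the upper bound on the top eigenvalue and the lower bound on the rank for correlation matrices. We know of no published result that determines the eigenvalues in between. For example, in a dense graph with $k=\sqrt n$, the Lovász number and the trace both bound the $k$th eigenvalue by order $n^{1/2}$. The correct order is $n^{1/4}$.

Our proofs use several known ideas. Short descriptions are played against a random graph in [11]. The guessing procedure uses log-determinant updates of the kind found in [14], and describing an object by a learner's mistakes is a form of sample compression [15]. Inner products are compressed at a single accuracy in [16]. The split into light and heavy pairs is modelled on [17]. The construction uses greedy exposure as in [18] and Grothendieck's inequality as in [19].

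## 2. Framing the Problem

### 2.1 Faithful correlation matrices

**Definition 1** (Faithful matrix)**.** *A real $n\times n$ matrix $M$ is faithful to a graph $G$ on $[n]$ if it is positive semidefinite, has unit diagonal, and has $M_{ij}=0$ whenever $i\ne j$ are not adjacent. We write $\mathcal M(G)$ for the set of these matrices, and $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ for the eigenvalues of $M$.*

If unconnected covariates are independent, their correlation matrix is faithful, whatever the distribution of the data. Conversely, Gaussian data with a faithful covariance matrix have independent unconnected covariates.

### 2.2 Unfolded Adjacency Spectral Embedding

At each time $t\in[T]$ we observe $D^{(t)}\in\mathbb R^{m\times n}$, whose rows are $m$ observations with mean zero. Let $A^{(t)}$ be $D^{(t)\top}D^{(t)}/m$ with its diagonal set to zero.

UASE in dimension $d$ takes the rank $d$ truncated singular value decomposition $U\Sigma V^\top$ of $A=[A^{(1)}|\cdots|A^{(T)}]$. It splits $V$ into blocks $V^{(t)}\in\mathbb R^{n\times d}$ and returns $\hat X=U\Sigma^{1/2}$ and $\hat Y^{(t)}=V^{(t)}\Sigma^{1/2}$. Drift is read from the movement of the rows of $\hat Y^{(t)}$.

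## 3. Toy Model

### 3.1 The original generator

Algorithm 1 of [1] draws an adjacency matrix $\mathbf C$ from a stochastic block model and outputs $\mathbf Cx$, where $x$ is white noise. The covariance is proportional to $\mathbf C^2$, which counts common neighbours.

Take four communities of equal size and the first block matrix of [1], whose second row is $(0.06,0.60,0.12,0.06)$. Two covariates in community 2 then have limiting correlation

$$\frac{0.06^2+0.60^2+0.12^2+0.06^2}{0.06+0.60+0.12+0.06}\approx0.45,$$

whether or not they are connected. This generator is therefore far from faithful.

### 3.2 Generating faithful data

To build a faithful matrix, we can split the covariates into uncorrelated blocks and obtain one large eigenvalue from each. We use three kinds of block to obtain an eigenvalue of order $\mu$.

- **A clique of identical covariates.** This uses $\mu$ vertices, but requires $\mu$ to be at most of order $\omega$.
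- **An arbitrary set of vertices.** This needs about $\mu^2/\rho$ vertices.
- **A selected set of vertices.** Admitting only vertices with unusually many neighbours in the block reduces the cost to about $\mu^2n^{-1/\mu^2}/\rho$.

One algorithm produces all three. Its selective mode with $b=1$ gives a clique.

**Algorithm 1** Grow one block

*Input:* a graph, a set of unused vertices, a number of layers $R$, a layer size $b$, and a mode (plain or selective).

1. Split the unused vertices into $R$ groups of nearly equal size, without looking at the graph.
2. For $i=1,\dots,R$, let layer $i$ be the first $b$ eligible vertices of group $i$. In plain mode every vertex is eligible. In selective mode a vertex must have a neighbour in every earlier layer.
3. For each vertex of the block and each earlier layer in which it has a neighbour, keep one of its edges into that layer, chosen uniformly.

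### 3.3 Results

For the dense block models in [1], formula (1) reads as follows.

| Range of $k$ | Order of the largest possible $\lambda_k$ |
|---|---|
| $k\le n/\log^2n$ | $\sqrt{n/k}$ |
| $n/\log^2n\le k\le n/\log n$ | $\log n$ |
| $k\ge n/\log n$ | $n/k$ |

The third kind of block matters when $a>0$. At $k=n\rho$, the first two kinds give bounded eigenvalues, while selected blocks give order $\sqrt{\log n/\log\log n}$.

### 3.4 What remains to be shown?

A faithful matrix need not be block diagonal, and it may mix correlations of all signs and sizes. The main task is to show that this freedom gains only a constant factor.

## 4. Theory

### 4.1 Regularity conditions

Throughout, $G$ has independent edges, each present with probability at most $p$. We assume $0<p\le b_1$ for a constant $b_1<1$, and put

$$L=\log n,\qquad\theta=\log(1/p),\qquad\omega=1+L/\theta.$$

Theorem 2 needs nothing more. The other results also assume:

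**(R)** There are constants $0\le a<1$ and $0<b_0\le b_1$ such that, with $\rho=n^{-a}$, every edge probability lies between $q=b_0\rho$ and $p=b_1\rho$.

This covers any block model with probabilities $\rho B$, where the entries of $B$ lie in $[b_0,b_1]$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $b_1$ and, under (R), on $a$ and $b_0$. "With high probability" means with probability tending to 1 as $n\to\infty$.

### 4.2 The possible spectra

The first result bounds all the large eigenvalues together.

**Theorem 2.** *There is a constant $C$ such that, with probability $1-O(1/n)$, every $M\in\mathcal M(G)$ and every $y\ge\omega$ satisfy*

$$\sum_{j:\ \lambda_j(M)>Cy}\lambda_j(M)^2\le C\,np\;n^{\omega/y^2}.$$

In a dense graph, this says that the squares of the eigenvalues above a constant multiple of $\log n$ sum to $O(n)$. A single eigenvalue can already contribute that order.

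**Definition 3** (Admissible sequence)**.** *A sequence $\mu_1\ge\dots\ge\mu_n\ge0$ is admissible if*

$$\sum_j\mu_j\le n\qquad\text{and}\qquad\sum_{j:\ \mu_j>\omega}\mu_j^2\,n^{-1/\mu_j^2}\le np.$$

Up to constants, this says that the blocks of Section 3.2 fit into $n$ vertices.

**Theorem 4.** *Assume (R). There is a constant $C$ for which the following hold.*

*(i) With high probability, the sequence $(\lambda_j(M)/C)_j$ is admissible for every $M\in\mathcal M(G)$.*

*(ii) Let $\mu$ be an admissible sequence not depending on $G$. With high probability, some $M\in\mathcal M(G)$ is positive on every edge and has $\lambda_j(M)\ge\mu_j/C$ for all $j$.*

**Corollary 5.** *Assume (R) and let $k=k(n)\in[n]$. With high probability, $\max_{M\in\mathcal M(G)}\lambda_k(M)$ is within constant factors of (1).*

### 4.3 How many observations does UASE need?

Fix $T$. At time $t$, let $G^{(t)}$ be a block model satisfying (R), with $K$ communities of equal size. Memberships may change with $t$. A *faithful Gaussian generator* chooses $M^{(t)}\in\mathcal M(G^{(t)})$, knowing the graphs and the communities. It then draws the rows of $D^{(t)}$ independently from $\mathcal N(0,M^{(t)})$.

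Let $\Pi^{(t)}$ be the orthogonal projection onto the span of the community indicators at time $t$. We measure how much of this span the embedding sees by

$$\mathrm{ov}_t=\|\Pi^{(t)}V^{(t)}\|_F^2/K\in[0,1].$$

**Theorem 6.** *In this setting, suppose that $K\le n\rho/\log^2n$, and put $m_*=\sqrt{nK/\rho}$.*

*(i) If $m/m_*\to0$, then $\mathrm{ov}_t\to0$ in probability, for every faithful Gaussian generator and every dimension $d\le m$.*

*(ii) There are a faithful Gaussian generator and a number $\lambda\asymp\sqrt{n\rho/K}$ such that, if $m/m_*\to\infty$ and $d=TK$, then*

$$\|\lambda^{-1}\hat X\hat Y^{(t)\top}-\Pi^{(t)}\|\to0$$

*in probability, and $\mathrm{ov}_t\ge1/T-o_{\mathbb P}(1)$.*

The factor $\sqrt K$ in (i) comes from Theorem 2. Using only the Lovász number in the same argument would give $\sqrt{n/\rho}$. The limit theorems in [1] assume independent edge weights, which is why no condition on $m$ appears there.

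## 5. Conclusion

Under (R), we have described the spectra of faithful correlation matrices up to constant factors, and shown that block diagonal matrices attain them. For the dense simulation in [1], even the best faithful Gaussian generator requires order $\sqrt n$ observations for UASE to see the communities.

The leading constants remain open. For densities such as $e^{-(\log n)^{3/4}}$, which fall outside (R), Theorem 2 holds but we have not shown that it is sharp. Finally, Theorem 6(i) concerns UASE, and other methods may need fewer observations for particular generators.

## 6. Appendix

### 6.1 Inequalities and notation

We take $n$ large. A *pair* $e=\{i,j\}$ has $i\ne j$, and $M_e$ means $M_{ij}$. The edge set of $G$ is $E$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $J$ denotes a matrix of ones.

Besides the inequalities of Hoeffding, Chernoff and Bernstein [20], we use the following.

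- **Grothendieck's inequality** [20]. If $x^\top Hy\le u$ for all sign vectors $x,y$, then $\langle H,X\rangle\le2u$ for every correlation matrix $X$.
- **Norm of a random matrix** ([21], Corollary 3.12 and Remark 3.13). Let $H$ be a symmetric $n\times n$ matrix with independent centred entries bounded by 1. If the variances in each row sum to at most $v$, then $\mathbb P(\|H\|\ge4\sqrt v+u)\le n\exp(-cu^2)$.
- **Gaussian sample covariance** [22]. If $D$ has $m$ independent $\mathcal N(0,M)$ rows, then $\mathbb E\|D^\top D/m-M\|\lesssim\sqrt{\|M\|\operatorname{tr}(M)/m}+\operatorname{tr}(M)/m$.

### 6.2 Short descriptions

The randomness of $G$ enters the proof of Theorem 2 only through the next lemma. It says that a set of pairs with a short description cannot contain unusually many edges.

**Lemma 7.** *Fix a rule, not depending on $G$, that assigns a set of pairs $F(z)$ to each finite binary string $z$. With probability $1-O(1/n)$, the following hold for all $z$.*

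*(i) For every integer $h\ge1$, we have $|F(z)\cap E|\le\exp(h)\,p|F(z)|+(2|z|+L)/h+1$.*

*(ii) If $F(z)\subseteq E$, then $|F(z)|\le(2|z|+L)/\theta$.*

*Proof.* For a fixed set $F$, we have $\mathbb E\exp(h|F\cap E|)\le\exp(\exp(h)p|F|)$. By Markov's inequality, (i) fails for a given $z$ and $h$ with probability at most $\exp(-2|z|-L-h)$. Since $\mathbb P(F\subseteq E)\le\exp(-\theta|F|)$, part (ii) fails for a given $z$ with probability at most $\exp(-2|z|-L)$. Sum over $z$ and $h$. □

To produce descriptions, we let a procedure guess the entries of a matrix and record only its misses.

**Lemma 8.** *Let $Q$ be positive semidefinite on an index set $\mathcal U$, with diagonal at most 1. There is a procedure that answers any sequence of queries $(e,\varepsilon)$, where $e$ is a pair in $\mathcal U$ and $\varepsilon>0$, as follows.*

*(i) Each query ends either in a guess within $\varepsilon$ of $Q_e$, or in a miss carrying one of four labels.*

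*(ii) The guesses can be reconstructed from $\mathcal U$, the queries, and the positions and labels of the misses.*

*(iii) The sum of $\varepsilon^2$ over all misses is at most $64|\mathcal U|$.*

*Proof.* Put $\Gamma=I+Q$. The procedure keeps a positive definite matrix $\Theta$, initially $I$. If $\varepsilon\ge1$, it guesses 0. Otherwise let $\gamma=\varepsilon/8$ and $e=\{i,j\}$. Let $x_+$ and $x_-$ be the sum and difference of the $i$th and $j$th basis vectors, and put

$$\xi_\pm=\frac{x_\pm^\top\Gamma x_\pm}{x_\pm^\top\Theta^{-1}x_\pm}.$$

If both ratios are within $2\gamma$ of 1, the procedure guesses $(\Theta^{-1})_{ij}$. The two numerators sum to at most 8. By polarisation, the error is at most $\frac14\cdot8\cdot\frac{2\gamma}{1-2\gamma}\le\varepsilon$.

Otherwise it declares a miss. It picks $x\in\{x_+,x_-\}$ whose ratio $\xi$ has $|\xi-1|>2\gamma$, and sets $s=\operatorname{sign}(1-\xi)$. The label records the choice of $x$ and $s$. It then replaces $\Theta$ by

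$$\Theta+s\gamma\,\frac{xx^\top}{x^\top\Theta^{-1}x}.$$

This preserves positive definiteness and multiplies the determinant by $1+s\gamma$. The update depends on $Q$ only through the label, which gives (ii).

The potential $\Phi=\operatorname{tr}(\Theta\Gamma)-\log\det(\Theta\Gamma)-|\mathcal U|$ is nonnegative, and initially it is at most $\operatorname{tr}Q\le|\mathcal U|$. A miss changes it by

$$s\gamma\xi-\log(1+s\gamma)\le s\gamma(\xi-1)+\gamma^2\le-\gamma^2.$$

This gives (iii). □

From here to the end of Section 6.4, $Q$ is an $n\times n$ positive semidefinite matrix with diagonal at most 1 and trace at least 1. Write

$$\tau=\operatorname{tr}Q,\qquad S=\|Q\|_F^2,\qquad\sigma_\ell=2^{-\ell}\quad(\ell=0,1,\dots).$$

Let $w_i$ be $\max(Q_{ii},1/n)$ rounded up to an integer power of 4. For $e=\{i,j\}$, let $w_e=\max(w_i,w_j)$. Then $1/n\le w_i\le1$ and $\sum_iw_i\le8\tau$.

The next lemma describes $Q$ at every accuracy, with one bound shared by all the accuracies.

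**Lemma 9.** *There is a fixed decoding rule with the following property. For every such $Q$, there are strings $z_0,z_1,\dots$ such that $z_\ell$ decodes to numbers $\hat Q^\ell_e$ satisfying*

$$|\hat Q^\ell_e-Q_e|\le\sigma_\ell\sqrt{w_e}/128\quad\text{for all pairs }e,\qquad\sum_\ell\sigma_\ell^2|z_\ell|\lesssim\tau L.$$

*The string $z_\ell$ also gives $\ell$, and gives $w_e$ whenever $\hat Q^\ell_e\ne0$.*

*Proof.* For each power of four $\delta\in[1/n,1]$, let $\mathcal U_\delta=\{i:w_i\ge\delta\}$. Run Lemma 8 on the matrix $(Q_{ij}/\sqrt{w_iw_j})$ restricted to $\mathcal U_\delta$, in rounds $\varepsilon=1,\frac12,\frac14,\dots$. In each round, go through the pairs in a fixed order and repeat each query until it gives a guess. This terminates by Lemma 8(iii).

Put $\zeta=\sigma_\ell/128$. The string $z_\ell$ records:

- the number $\ell$;
- the vertices with $w_i\ge\zeta^2$, with their weights;
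- for each $\delta\ge\zeta^2$, the ordered list of misses in each round $\varepsilon\ge\zeta/\sqrt\delta$.

Each vertex or miss takes $O(L)$ bits. The number $\ell$ and the ends of the lists take $O((\ell+1)^2)$ bits.

Let $e=\{i,j\}$ and $\delta=\min(w_i,w_j)$. If $\delta\ge\zeta^2$, rescale the guess from round $\varepsilon=\zeta/\sqrt\delta$ on $\mathcal U_\delta$. Its error is at most $\varepsilon\sqrt{w_iw_j}=\zeta\sqrt{w_e}$. If $\delta<\zeta^2$, output 0. This is accurate enough because $|Q_e|\le\sqrt{w_iw_j}\le\zeta\sqrt{w_e}$.

In the sum $\sum_\ell\sigma_\ell^2|z_\ell|$, vertex $i$ contributes $O(w_iL)$. A miss in round $\varepsilon$ on $\mathcal U_\delta$ contributes $O(\varepsilon^2\delta L)$. By Lemma 8(iii), the sum is at most a constant times

$$1+L\sum_iw_i+L\sum_\delta\delta|\mathcal U_\delta|\lesssim\tau L.\qquad\square$$

### 6.3 Light and heavy pairs

Each of the next two proofs defines a decoding rule that does not depend on $G$. Malformed strings decode to the empty set. We work on the event that Lemma 7 holds for both rules. On this event, the propositions hold simultaneously for all the matrices and parameters in their statements.

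**Proposition 10.** *For every $Q$ as above, every $\delta>0$ and every integer $h\ge1$,*

$$\sum_{e\in E}\frac{Q_e^2}{\max(w_e,\delta)}\lesssim\frac{\exp(h)\,pS}{\delta}+\tau\left(1+\frac Lh\right).$$

*Proof.* The case $\delta>1$ follows from $\delta=1$. Since $w_e\ge1/n$, we may then round up and assume that $\delta\in[1/n,1]$ is a power of 4. Put $v_e=\max(w_e,\delta)$ and

$$F_\ell=\{e:|\hat Q^\ell_e|\ge\sigma_\ell\sqrt{v_e}/4\}.$$

This set can be decoded from $z_\ell$ and $\delta$, which take $|z_\ell|+O(L)$ bits.

We have $Q_e^2/v_e\le1$, and every pair with $\sigma_\ell^2/4<Q_e^2/v_e\le\sigma_\ell^2$ belongs to $F_\ell$. The sum in the proposition is therefore at most $\sum_\ell\sigma_\ell^2|F_\ell\cap E|$.

Every $e\in F_\ell$ has $|Q_e|\ge\sigma_\ell\sqrt\delta/8$. Summing a geometric series for each pair gives $\sum_\ell\sigma_\ell^2|F_\ell|\lesssim S/\delta$. The result now follows from Lemma 7(i) and Lemma 9. □

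Proposition 10 will handle pairs on which $M$ is not much larger than $Q$. For the others, we use the description of $Q$ to list candidate pairs. Locating a miss within this list costs fewer bits than locating it among all pairs.

**Proposition 11.** *Let $Q$ be as above, let $M\in\mathcal M(G)$ and let $r_0\ge1/n$. Let $H$ be the set of pairs with $r_0|Q_e|<|M_e|\le64|Q_e|/w_e$. Then*

$$\sum_{e\in H}|M_eQ_e|\lesssim\omega\tau+\frac n{r_0}\left(1+\frac{\log(1+r_0^2S/n)}\theta\right).$$

*Proof.* If $r_0>64n$, then $H$ is empty. Otherwise, round $r_0$ down to a power of 4, and let $r$ range over the $O(L)$ powers of 4 in $[r_0,64n]$.

*Candidates.* Define

$$F_{r,\ell}=\left\{e:\ |\hat Q^\ell_e|\ge\frac{\sigma_\ell}{8\sqrt r},\ \ w_e\le\frac{64}r\right\}.$$

When $w_e\le64/r$, the error in Lemma 9 is at most $\sigma_\ell/(16\sqrt r)$. Every $e\in F_{r,\ell}$ thus has $|Q_e|\ge\sigma_\ell/(16\sqrt r)$, and so

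$$\sum_\ell\sigma_\ell^2|F_{r,\ell}|\lesssim rS.\tag{2}$$

*Guesses.* For each $r$, run a separate copy of Lemma 8 on $M$. In round $\ell=0,1,\dots$, query each pair of $F_{r,\ell}$ once, in a fixed order, with $\varepsilon=\sigma_\ell\sqrt r/4$. If $N_{r,\ell}$ is the number of misses in this round, then

$$\sum_\ell\sigma_\ell^2N_{r,\ell}\lesssim n/r.\tag{3}$$

Let $P_\ell$ be the set of pairs that, for some $r$, receive a guess of absolute value greater than $\varepsilon$ in round $\ell$. These pairs have $M_e\ne0$. Since $M$ is faithful, $P_\ell\subseteq E$.

Given $e\in H$, choose $\ell$ and $r$ with

$$\sigma_\ell^2/4<|M_eQ_e|\le\sigma_\ell^2,\qquad r<|M_e|/|Q_e|\le4r.$$

Then $w_e<64/r$ and $|Q_e|>\sigma_\ell/(4\sqrt r)$, so $e\in F_{r,\ell}$. Also $|M_e|>\sigma_\ell\sqrt r/2=2\varepsilon$, so $e$ is either missed or placed in $P_\ell$. Hence

$$\sum_{e\in H}|M_eQ_e|\le\sum_\ell\sigma_\ell^2\Big(|P_\ell|+\sum_rN_{r,\ell}\Big).\tag{4}$$

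*Description of $P_\ell$.* To record $N$ labelled misses among $f$ ordered queries, write each gap $g$ between successive misses with $O(1+\log g)$ bits. By concavity, this takes $O(1+N+N\log(f/N))$ bits, where the last term is 0 if $N=0$.

The set $P_\ell$ is determined by $r_0$, the strings $z_0,\dots,z_\ell$, and the misses in rounds up to $\ell$. It therefore has a description of length at most a constant times

$$\sum_{k\le\ell}\left[L+|z_k|+\sum_rN_{r,k}\left(1+\log\frac{|F_{r,k}|}{N_{r,k}}\right)\right].$$

Put $v_r=1+r^2S/n$. We have $N\log(f/N)\le N\log v_r+f/v_r$. By (2) and (3),

$$\sum_k\sigma_k^2N_{r,k}\left(1+\log\frac{|F_{r,k}|}{N_{r,k}}\right)\lesssim\frac nr(1+\log v_r).$$

Now apply Lemma 7(ii), using Lemma 9 and $\sum_{\ell\ge k}\sigma_\ell^2\le2\sigma_k^2$. This gives

$$\sum_\ell\sigma_\ell^2|P_\ell|\lesssim\frac{\tau L}\theta+\frac1\theta\sum_r\frac nr(1+\log v_r).$$

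For $r=4^ir_0$, we have $\log v_r\le\log v_{r_0}+i\log16$. The sum over $r$ is thus at most a constant times its first term. Substitute into (4), and use (3) and $1/\theta\lesssim1$. □

### 6.4 Proof of Theorem 2

We work on the event of Section 6.3. Let $\beta\ge5$ and $0<\eta\le1$ be constants to be chosen. Implied constants do not depend on them until they are fixed.

Let $Q$ be the part of the spectral decomposition of $M$ with eigenvalues above $\beta y$. We must bound $S=\|Q\|_F^2$, and may assume that $Q\ne0$. Then $Q\preceq M$, $\tau\ge1$ and $\beta y\tau\le S$. Since $M^2\preceq\beta yM+Q^2$,

$$(M^2)_{ii}\le\beta y+(Q^2)_{ii}.\tag{5}$$

We start from the identity

$$S=\langle M,Q\rangle=\tau+2\sum_{e\in E}M_eQ_e.$$

By (5), the sum of $|M_eQ_e|$ over pairs with $|M_e|>64|Q_e|/w_e$ is at most

$$\frac1{64}\sum_ew_eM_e^2\le\frac1{64}\sum_iw_i(M^2)_{ii}\le\frac{8\beta y\tau+S}{64}\le\frac{9S}{64}.$$

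Take an integer $h$ with $1\le h\le\theta+1$, and set

$$Z=np\exp(h),\qquad r_0=\eta n/Z.$$

Then $r_0\ge\eta/3\ge1/n$. Call a remaining edge *light* if $|M_e|\le r_0|Q_e|$, and *heavy* otherwise. Let $S_{\rm light}$ and $S_{\rm heavy}$ be the corresponding sums of $|M_eQ_e|$. Since $\tau\le S/5$, we have $S\le4(S_{\rm light}+S_{\rm heavy})$.

Now $r_0^2S/n\le S/(pZ)$, so $\log(1+r_0^2S/n)\le\theta+\log(1+S/Z)$. Also $\omega\tau\le S/\beta$. Proposition 11 gives

$$S\lesssim S_{\rm light}+\frac S\beta+\frac Z\eta\big(1+\log(1+S/Z)\big).\tag{6}$$

We use (6) twice.

**Step 1: a first bound.** Take $y=\omega$ and $h=\lceil\theta/4\rceil$. A light edge has $|M_e|\le64|Q_e|/\max(w_e,1/r_0)$. Proposition 10 with $\delta=1/r_0$ gives

$$S_{\rm light}\lesssim\eta S+\omega\tau\le(\eta+1/\beta)S.$$

Choose $\eta$ small and $\beta=\beta_1$ large, so that the multiples of $S$ in (6) can be moved to the left. Then $S/Z\lesssim1+\log(1+S/Z)$, so $S\lesssim Z\lesssim np^{3/4}$.

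This proves the theorem when $p\ge p_0$, for any fixed $p_0>0$. For every $p$, it also combines with (5) to give

$$(M^2)_{ii}\le\beta_1\omega+u_i,\qquad u_i\ge0,\qquad\sum_iu_i\lesssim np^{3/4}.\tag{7}$$

**Step 2: small $p$.** We choose $\beta$ and $\eta$ afresh. It suffices to consider $\omega\le y\le\max(\omega,\sqrt{\omega L})$. Indeed, at the upper end the claimed bound is already $O(np)$, and the left side of the theorem decreases with $y$. Set

$$h=\lceil\omega L/y^2\rceil\le\theta+1,\qquad g=y/\omega\in[1,1+\sqrt\theta].$$

We split the light edges into three groups.

(a) *Edges with $w_e\ge\sqrt p$.* Here $|M_eQ_e|\le64Q_e^2/\max(w_e,\sqrt p)$. Apply Proposition 10 with $\delta=\sqrt p$ and the integer $\lceil\theta/4\rceil$. Their total is $O(p^{1/4}S+\omega\tau)$.

(b) *Edges with $w_e<\sqrt p$ and $|Q_e|<gw_e|M_e|$.* Here $|M_eQ_e|\le gw_eM_e^2$. By (7), their total is at most

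$$g\sum_{i:\ w_i<\sqrt p}w_i(M^2)_{ii}\lesssim g\omega\tau+gnp^{5/4}\lesssim y\tau+np.$$

The last step uses that $(1+\sqrt\theta)p^{1/4}$ is bounded.

(c) *All other light edges.* These satisfy both $|M_e|\le|Q_e|/(gw_e)$ and $|M_e|\le r_0|Q_e|$. With $\delta=1/(gr_0)$, we get $|M_eQ_e|\le Q_e^2/(g\max(w_e,\delta))$. By Proposition 10, their total is at most a constant times

$$\eta S+\frac\tau g\left(1+\frac Lh\right)\le\eta S+2y\tau.$$

Since $\omega\tau\le y\tau\le S/\beta$ and $np\le Z$, inequality (6) becomes

$$S\lesssim\left(p^{1/4}+\eta+\frac1\beta\right)S+\frac Z\eta\big(1+\log(1+S/Z)\big).$$

Choose $p_0$ and $\eta$ small and $\beta$ large. For $p<p_0$, we conclude as before that $S\lesssim Z\lesssim np\,n^{\omega/y^2}$. □

### 6.5 Proof of Theorem 4

**Part (i).** Put $\mu_j=\lambda_j(M)/C'$ for a large constant $C'$. The first condition of Definition 3 follows from $\operatorname{tr}M=n$. If $a=0$, then $n^{1/\omega}\le1/p$ is bounded, and the second condition follows from Theorem 2 with $y=\omega$.

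If $a>0$, then $\omega$ is bounded. Taking $y=\omega x$ in Theorem 2 gives a constant $C_1$ with

$$\sum_{\lambda_j>C_1x}\lambda_j^2\le C_1np\,n^{1/x^2}\qquad\text{for all }x\ge1.$$

Let $C'\ge4C_1$. Taking $x=2^{i+2}$ shows that the terms with $2^i<\mu_j\le2^{i+1}$ contribute at most

$$\frac{C_1np}{C'^2}\exp\left(-\frac{3L}{4^{i+2}}\right)$$

to the second sum in Definition 3. These exponentials have a bounded sum over $1\le2^i\le\sqrt L$. Taking $x=\sqrt L$ shows that the terms with $\mu_j>\sqrt L$ contribute at most $3C_1np/C'^2$. The total is at most $np$ when $C'$ is large. □

For part (ii), we first analyse one block.

**Lemma 12.** *Take $R\ge2$ ordered layers of $b$ vertices each, and let $s=Rb$. Independently for each vertex and each earlier layer, with probability $\pi$, join the vertex to a uniformly chosen member of that layer. With probability at least $1-\exp(-s)$, the resulting graph has a faithful matrix with nonnegative entries and top eigenvalue at least $\pi(R-1)/(9\sqrt R)$.*

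*Proof.* Let $W$ be the adjacency matrix. Its mean is $\pi/b$ between different layers and 0 within layers, so $\mathbb EW\succeq-I$.

For sign vectors $x,y$, the quantity $x^\top Wy$ is a sum of at most $sR/2$ independent terms in $[-2,2]$. Hoeffding's inequality gives

$$\mathbb P\big(x^\top(\mathbb EW-W)y>4s\sqrt R\big)\le\exp(-4s).$$

There are $4^s$ choices of $x,y$, so with probability at least $1-\exp(-s)$ none of these events occurs. Grothendieck's inequality then gives $\langle\mathbb EW-W,X\rangle\le8s\sqrt R$ for every correlation matrix $X$.

By semidefinite duality, there is a diagonal matrix $\Delta\succeq\mathbb EW-W$ with $\operatorname{tr}\Delta\le8s\sqrt R$. Its entries are nonnegative, because $\mathbb EW-W$ has zero diagonal. Put $N=I+\Delta+W$. Then

$$N\succeq I+\mathbb EW\succeq0,\qquad\operatorname{tr}N\le9s\sqrt R,\qquad\mathbf 1^\top N\mathbf 1\ge\pi s(R-1).$$

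Rescale $N$ to have unit diagonal. The result is faithful, and its Rayleigh quotient at $(\sqrt{N_{ii}})_i$ is $\mathbf 1^\top N\mathbf 1/\operatorname{tr}N$. □

**Part (ii).** By deleting edges at random, we may work in a subgraph of $G$ distributed as $G(n,q)$. Choose a small constant $\gamma>0$, and then a large constant $C_0\ge2/\gamma$. If $a>0$, require also that $C_0\ge\omega$ and $C_0^2\ge2/a$.

For each $j$ with $\mu_j>C_0$, run Algorithm 1 with the following parameters, and mark the resulting block as used.

| Case | $R_j$ | $b_j$ | Mode |
|---|---|---|---|
| $\mu_j\le\omega$ | $\lfloor\gamma\mu_j\rfloor$ | $1$ | selective |
| $\mu_j>\omega$ and $\mu_j^2<L$ | $\lfloor\gamma\mu_j^2\rfloor$ | $\lceil n^{-1/\mu_j^2}/q\rceil$ | selective |
| $\mu_j>\omega$ and $\mu_j^2\ge L$ | $\lfloor\gamma\mu_j^2\rfloor$ | $\lceil n^{-1/\mu_j^2}/q\rceil$ | plain |

The first case occurs only if $a=0$, and the second only if $a>0$.

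*There are enough vertices.* In the last two cases, $n^{-1/\mu_j^2}/q\ge1/3$, so $b_j\le4n^{-1/\mu_j^2}/q$. By admissibility, the blocks use at most $\gamma n+4\gamma np/q$ vertices. This is at most $n/2$ for small $\gamma$.

*The selections succeed.* To build a layer, we examine only pairs between its group and the earlier layers of the same block. None of these pairs has been examined before. Every examined pair has an endpoint in the block, so the pairs among the remaining unused vertices stay unexamined.

In the first case, a vertex is eligible with probability at least $q^{\gamma\omega}$. In the other two cases, a vertex has a neighbour in a given layer with probability

$$\pi_j=1-(1-q)^{b_j}\ge n^{-1/\mu_j^2}/2.$$

In the second case, it is therefore eligible with probability at least $\pi_j^{R_j}\ge n^{-2\gamma}$.

For small $\gamma$, the eligibility probability in both selective cases is thus at least $n^{-(1-a)/2}$. In these cases $R_j\lesssim L$, so each group has an expected number of eligible vertices $\gtrsim n^{(1+a)/2}/L$. We need only $b_j\lesssim n^a$ of them. By Chernoff's inequality and a union bound, all the selections succeed with high probability.

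*Each block gives an eigenvalue.* In the first case the block is a clique, and we use the matrix $J$, whose top eigenvalue is $R_j\gtrsim\mu_j$.

In the other cases, condition on the vertex sets of the layers. The neighbourhoods of the block's vertices in their earlier layers are independent, and each is invariant in law under permutations of its layer. The kept edges therefore follow the law of Lemma 12. Here $\pi=1$ in selective mode, and $\pi=\pi_j\ge1/6$ in plain mode.

These blocks have at least $n^{a/2}$ vertices if $a>0$, and $\gtrsim L^2$ vertices if $a=0$. With high probability, Lemma 12 therefore holds for all of them, giving top eigenvalues $\gtrsim\sqrt{R_j}\gtrsim\mu_j$.

Let $M_0$ be the direct sum of these matrices and the identity on the unused vertices. Then $\lambda_j(M_0)\gtrsim\mu_j$ whenever $\mu_j>C_0$. With $\mathbf C$ the adjacency matrix of $G$, set

$$M=\tfrac12M_0+\tfrac12\left(I+\frac{\mathbf C}{2n}\right)\succeq\tfrac12M_0+\tfrac14I.$$

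This matrix is faithful and positive on every edge. Its eigenvalues are at least $1/4$, which covers the indices with $\mu_j\le C_0$. □

### 6.6 Proof of Corollary 5

The function $x\mapsto x^2n^{-1/x^2}$ is increasing. By Theorem 4, the maximum in the corollary has the same order as the largest $x$ for which $k$ copies of $x$, followed by zeros, form an admissible sequence. This value is $\min\{n/k,\max(\omega,x_*)\}$, where $x_*^2n^{-1/x_*^2}=np/k$.

Put $u=L/x_*^2$. The equation for $x_*$ becomes $u\exp(u)=kL/(np)$. Since $\exp(u)-1\le u\exp(u)\le\exp(2u)-1$, we have $u\asymp\log(1+kL/(np))$. This gives (1). □

### 6.7 Proof of Theorem 6

Fix $t$, and write $M$, $D$ and $\Pi$ for $M^{(t)}$, $D^{(t)}$ and $\Pi^{(t)}$.

**Part (i).** Apply Theorem 2 with $y=\omega+L\lesssim L$. With high probability, the eigenvalues of $M$ above some $C_2L$ have squares summing to $O(n\rho)$. Their sum is therefore $o(n)$. By Cauchy–Schwarz and the bound on $K$,

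$$\operatorname{tr}(\Pi M)\le\sum_{j\le K}\lambda_j\lesssim KL+\sqrt{Kn\rho}\lesssim\sqrt{Kn\rho}.\tag{8}$$

Condition on such an $M$. We can write $DD^\top=\sum_j\lambda_jg_jg_j^\top$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^m$. The part of this sum with $\lambda_j\le C_2L$ has mean $(1-o(1))nI$.

At a fixed unit vector, Bernstein's inequality shows that the quadratic form of this part is within $n/8$ of its mean, except with probability $2\exp(-cn/L)$. Take a union bound over a $1/4$-net of size $9^m$. Since $m=o(m_*)=o(n/L)$, we obtain $DD^\top\succeq(n/2)I$ with high probability.

Let $\Pi_D$ be the projection onto the row space of $D$. On this event, $\|\Pi_D\Pi\|_F^2\le2\|D\Pi\|_F^2/n$. Since $\mathbb E\|D\Pi\|_F^2=m\operatorname{tr}(\Pi M)$, inequality (8) gives

$$\|\Pi_D\Pi\|_F^2/K=O_{\mathbb P}(m/m_*)=o_{\mathbb P}(1).$$

Let $\Delta$ be the diagonal of $D^\top D/m$. Bernstein's inequality gives $\|\Delta\|\lesssim1+L/m$ with high probability. Since $d\le m$, the $d$th singular value of $A^{(t)}$ is at least $n/(2m)-\|\Delta\|\ge n/(4m)$. The same bound then holds for $A$.

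We have $V^{(t)}=A^{(t)}U\Sigma^{-1}$ and $(I-\Pi_D)A^{(t)}=-(I-\Pi_D)\Delta$. Hence

$$\|(I-\Pi_D)V^{(t)}\|\lesssim(m+L)/n\to0.$$

It follows that

$$\|\Pi V^{(t)}\|_F\le\|\Pi\Pi_D\|_F+\sqrt K\,\|(I-\Pi_D)V^{(t)}\|=o_{\mathbb P}(\sqrt K).$$

**Part (ii).** Let $s=n/K$, so that $s\rho\ge L^2$. Keep only the edges within communities, and weight each by $q$ divided by its probability. The resulting matrix $W$ has entries in $[0,1]$ and mean $q(s\Pi-I)$.

By the norm bound in Section 6.1, $\|W-\mathbb EW\|\le C_3\sqrt{s\rho}$ with high probability. On this event, take

$$M=I+\frac W{(C_3+1)\sqrt{s\rho}},\qquad\lambda=\frac{qs}{(C_3+1)\sqrt{s\rho}}\asymp\sqrt{n\rho/K}.$$

Otherwise take $M=I$. In both cases $M$ is faithful. On the event, $\|M-I-\lambda\Pi\|\le1$, while $\lambda\to\infty$.

Since $m_*\asymp n/\lambda$, the sample covariance bound gives $\|D^\top D/m-M\|=o_{\mathbb P}(\lambda)$. Removing the diagonal at most doubles a spectral norm, so $\|A^{(t)}-\lambda\Pi^{(t)}\|=o_{\mathbb P}(\lambda)$.

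The matrix $P=\lambda[\Pi^{(1)}|\cdots|\Pi^{(T)}]$ has rank at most $TK=d$. The rank $d$ truncation of $A$ is therefore within $2\|A-P\|=o_{\mathbb P}(\lambda)$ of $P$. Its $t$th block is $\hat X\hat Y^{(t)\top}$, which proves the first claim.

Finally, $\|\Sigma\|\le\lambda(\sqrt T+o_{\mathbb P}(1))$. Uniformly over unit vectors $x$ in the range of $\Pi^{(t)}$, the first claim gives $\|\Sigma V^{(t)\top}x\|\ge\lambda(1-o_{\mathbb P}(1))$. Hence $\|V^{(t)\top}x\|^2\ge1/T-o_{\mathbb P}(1)$. Averaging over an orthonormal basis of that range gives the bound on $\mathrm{ov}_t$. □
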